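# Beyond one variable at a time: Tight bounds for disjunctive refinement in the number of constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge about tabular data often consists of a few rules, each allowing several alternatives. The Disjunctive Refinement Layer (DRL) of Stoian and Giunchiglia enforces such rules, written as disjunctions of linear inequalities, after eliminating the variables one at a time. One elimination can turn $m$ constraints into about $m!$, so iterating gives a tower of exponentials as the bound. In this paper, we ask what the number of constraints alone says about the cost of the layer, however long the disjunctions are.

We show that eliminating a fixed number $k$ of variables takes $2^{\Theta(m^k\log m)}$ constraints in the worst case, and that eliminating arbitrarily many takes $2^{2^{\Theta(m)}}$. We then show that the layer can be evaluated exactly, without being compiled, in time $2^m$ times a polynomial. In particular, satisfiability of CNF formulas over linear inequalities is fixed-parameter tractable in the number of clauses. By contrast, Euclidean nearest-point repair is W[1]-hard for the same parameter.

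## 1 Introduction

Generative models for tabular data often produce records that contradict known facts about their domain. One remedy is a final layer that repairs each record. Stoian et al. (2024) built such a layer for linear inequalities, and Stoian & Giunchiglia (2025) extended it to disjunctions of linear inequalities. Their layer, DRL, fixes the features in order, moving each to the nearest value that can still be completed to a valid record. It finds these values by eliminating the later variables in advance, using a cutting planes (CP) resolution rule.

Their datasets have between 12 and 18 constraints, so the number $m$ of constraints is a natural parameter. Their procedure has a useful property in this respect: one step produces $m^{O(m)}$ constraints, regardless of the number of features or the length of the disjunctions. This growth cannot be avoided.

**Example 1.** *The rule "appointment $y$ falls within opening hours and is at least 45 minutes away from each of the bookings $x_1,\dots,x_p$" gives the $m=p+2$ constraints*

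$$y\ge \tfrac12,\qquad (y\le x_i-\tfrac34)\vee(y\ge x_i+\tfrac34)\quad(i=1,\dots,p),\qquad y\le p+\tfrac12 .$$

*There is no room for $y$ when $x$ is a permutation of $1,\dots,p$. After $y$ is eliminated, each of the $p!$ permutations needs its own constraint (Appendix D).*

Iterating the one-step bound $k$ times gives a tower of exponentials of height $k$. This leads to our question: **how expensive can a layer with $m$ constraints really be?**

The tower turns out to be unnecessary. The points violating a constraint form a convex set, and a partial record has no completion exactly when these sets cover its fibre. Whether they do depends only on which of them intersect, and each intersection pattern can be excluded by a single constraint. For evaluating the layer, even less information is needed: signed counts of the intersections suffice.

**Main contributions:**

1. We give a rule that eliminates any number of variables at once.
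2. We determine the worst-case number of constraints left after elimination. For fixed $k$ and disjunctions of length at most $w\ge2$, its logarithm is $\Theta(m\log m\cdot\min\{w,m^{k-1}\})$. For unrestricted $k$ and $w$, the number is $2^{2^{\Theta(m)}}$.
3. We decide satisfiability and evaluate DRL in time $2^m$ times a polynomial. To our knowledge, the best previous bound for unrestricted dimension came from trying all $w^m$ choices of disjuncts.
4. We show that our exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH), and that Euclidean repair is W[1]-hard in $m$.

## 2 Problem Definition and Notation

A *constraint* is a finite disjunction of inequalities $\varphi\ge0$, where each $\varphi$ is affine on $\mathbb R^D$. Its *width* is the number of disjuncts. We consider a set $\Pi=\{\Psi_1,\dots,\Psi_m\}$ of constraints whose widths sum to $n$. A plain inequality, such as a bound on a feature, counts as one of the $m$ constraints. In statements about running time, the input is rational and has bit length $L$.

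The points violating $\Psi_j$ form an open convex polyhedron $A_j$. For $\sigma\subseteq[m]$, put $A_\sigma=\bigcap_{j\in\sigma}A_j$, with $A_\emptyset=\mathbb R^D$. The points satisfying $\Pi$ form the set

$$\Omega(\Pi)=\mathbb R^D\setminus(A_1\cup\dots\cup A_m).$$

Choosing one disjunct from each constraint defines a closed polyhedron, which we call a *piece*. The set $\Omega(\Pi)$ is the union of the pieces.

For satisfiable $\Pi$ and a sample $\tilde x$, the point $\mathrm{DRL}(\tilde x)$ is defined coordinate by coordinate. Its $i$-th coordinate is the value closest to $\tilde x_i$ that, together with the coordinates already chosen, extends to a point of $\Omega(\Pi)$. Ties go to the larger value. This is the map computed by Stoian & Giunchiglia (2025). Their compilation produces sets $\Pi_i$ defining the projections of $\Omega(\Pi)$ onto the first $i$ coordinates.

To study $\Pi_{D-k}$, we write points as $(x,y)$ with $y\in\mathbb R^k$. We call $x$ *blocked* if no $y$ gives $(x,y)\in\Omega(\Pi)$. Let $A_\sigma(x)=\{y:(x,y)\in A_\sigma\}$. The *nerve at $x$* is

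$$N(x)=\{\sigma\subseteq[m]:A_\sigma(x)\ne\emptyset\}.$$

It is a *complex*, that is, a non-empty family of sets closed under taking subsets.

A *resolvent* is an inequality $\sum_\varphi\lambda_\varphi\varphi\ge0$ in which $y$ cancels, where $\lambda\ge0$ is non-zero and has inclusion-minimal support with this property. We identify positive multiples. Let $\mathrm{FM}(\sigma)$ be the disjunction of the resolvents that use only inequalities from the constraints in $\sigma$. The following is a standard form of Fourier–Motzkin elimination.

**Lemma 2.1.** *There are at most $n^{k+1}$ resolvents, and $\sigma\in N(x)$ if and only if $x$ violates $\mathrm{FM}(\sigma)$.*

The proof is in Appendix A.

Finally, consider all $\Pi$ with at most $m$ constraints of width at most $w$, in any dimension. Let $C(m,k,w)$ be the least number such that $\exists y\,\Pi$ is always equivalent to a set of at most that many constraints in $x$, of any width. Put $C(m,k)=\sup_w C(m,k,w)$ and $C(m)=\sup_kC(m,k)$. The tower bound does not even show that $C(m)$ is finite.

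## 3 Nerve Elimination

We first describe the elimination of one variable in terms of the nerve, and then treat any number of variables.

### 3.1 Single Variable Case

Let $k=1$, so that the sets $A_j(x)$ are open intervals. Form their intersection graph and add two vertices $-\infty$ and $+\infty$, each joined to the intervals that are unbounded in its direction. Then $x$ is blocked exactly when a path connects $-\infty$ to $+\infty$. Such paths underlie the chains of CP resolutions in the original procedure.

Each edge is present on a convex set of values of $x$. Hence a given path is also present on a convex set, and one constraint excludes it.

**Example 2** (Example 1, cont'd). *At $x=(1,\dots,p)$, the path visits the constraints in the order listed. Some edge of it is missing exactly when*

$$x_1\ge\tfrac54\ \ \vee\ \ \bigvee_{i<p}|x_{i+1}-x_i|\ge\tfrac32\ \ \vee\ \ x_p\le p-\tfrac14 .$$

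### 3.2 General Case

In $\mathbb R^k$, the two ends of the line become a sphere at infinity, and the path becomes a $k$-dimensional chain spanning that sphere.

Put $\ell_i(y)=y_i$ for $1\le i\le k$ and $\ell_0(y)=-(y_1+\dots+y_k)$, and introduce new vertices $\infty_0,\dots,\infty_k$. Let $W_\sigma$ be the matrix of $y$-coefficients of the inequalities in the constraints of $\sigma$. Given a complex $N$ on $[m]$, let $\widehat N$ consist of the sets $\sigma\cup\tau$, with $\sigma\in N$ and $\tau\subseteq\{\infty_0,\dots,\infty_k\}$, for which some $d\in\mathbb R^k$ satisfies

$$W_\sigma d\le0,\qquad \ell_i(d)\ge1\quad\text{for all }\infty_i\in\tau. \tag{1}$$

Condition (1) does not involve $x$.

Let $\zeta$ be the formal sum of the $k$-element subsets of $\{\infty_0,\dots,\infty_k\}$. We call $N$ *refuting* if $\zeta$ is a boundary modulo 2 in $\widehat N$. Explicitly, there must be a family of $(k+1)$-element members of $\widehat N$ such that the $k$-element sets lying in an odd number of them are exactly the terms of $\zeta$. This is a linear system over $\mathbb F_2$. Every complex containing a refuting complex is refuting.

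**Theorem 3.1.** *A point $x$ is blocked if and only if $N(x)$ is refuting.*

The proof is in Appendix B. The *nerve elimination rule* derives, for any refuting complex $N$, the constraint

$$\Psi_N=\bigvee_{\sigma\in N}\mathrm{FM}(\sigma).$$

By Lemma 2.1, $x$ violates $\Psi_N$ exactly when $N\subseteq N(x)$. One constraint per nerve therefore suffices, and it remains to count nerves.

**Lemma 3.2.** *Let $M=\sum_{i=1}^k\binom mi$. As $x$ varies, the number of distinct nerves $N(x)$ is at most*

$$\min\left\{2^{2^m},\ (2M)^{2M},\ (n+1)^{(k+1)n}\right\}. \tag{2}$$

The argument for the middle bound is due to Bukh & Jeffs (2022).

**Theorem 3.3.** *The formula $\exists y\,\Pi$ is equivalent to a set of constraints whose number is at most (2), each of width at most $n^{k+1}$. For fixed $k$, an equivalent set of constraints can be computed in time $2^{O(m^k\log m)}\,\mathrm{poly}(L)$.*

Both statements are proved in Appendix C.

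## 4 Complexity Analysis

Section 4.1 shows that the bounds above have the right order in the exponent. Section 4.2 evaluates DRL without compiling it. Section 4.3 compares DRL with Euclidean repair.

### 4.1 Size of the Compiled Layer

A *fooling set* is a set of blocked points such that the midpoint of any two distinct members is not blocked. In a description of $\exists y\,\Pi$, each constraint is violated on a convex set of blocked points, and so excludes at most one member. The size of a fooling set is thus a lower bound for every compilation method.

**Example 3.** *For $a\in\{0,1\}^k$, let $h_a(y)=\sum_{a_i=0}y_i+\sum_{a_i=1}(1-y_i)$, and introduce a variable $x_a$. Take the $2k$ bounds $0\le y_i\le1$ and the three constraints*

$$\bigvee_a\big(h_a(y)\le0\big),\qquad\bigvee_a\big(x_a\ge2h_a(y)\big),\qquad\bigvee_a\big(x_a\le-2h_a(y)\big).$$

*The bounds and the first constraint force $y=a$ for some $a$. When all coordinates of $x$ lie in $[-1,1]$, the other two then say that $x_a=0$. So such an $x$ is blocked exactly when it has no zero coordinate. The $2^{2^k}$ vectors with entries $\pm1$ form a fooling set.*

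For fixed $k$, a more economical construction matches Theorem 3.3 at every width $w\ge2$.

**Theorem 4.1.**

1. *For every fixed $k\ge1$, uniformly over $m\ge8k$ and $w\ge2$,*
$$\log C(m,k,w)=\Theta\!\left(m\log m\cdot\min\{w,\,m^{k-1}\}\right).$$
*In particular, $C(m,k)=2^{\Theta(m^k\log m)}$.*
2. *For $m\ge5$, we have $2^{2^{\lfloor(m-3)/2\rfloor}}\le C(m)\le2^{2^m}$.*
3. *The lower bounds on $C(m,k)$ and $C(m)$ hold even if only four variables remain after elimination.*

The proof is in Appendix D. For $w=1$, at most $m^{k+1}$ inequalities are needed. Allowing two disjuncts raises this to $2^{\Theta(m\log m)}$. The exponent then grows linearly with the width until $w\approx m^{k-1}$, after which its order stays the same.

### 4.2 Sample Refinement Time

Inclusion–exclusion gives

$$\mathbf 1_{\Omega(\Pi)}=\sum_{\sigma\subseteq[m]}(-1)^{|\sigma|}\mathbf 1_{A_\sigma}. \tag{3}$$

Over Boolean variables, one can sum (3) to count solutions. Over the reals, volume is unsuitable: it is hard to compute, and $\Omega(\Pi)$ may have volume zero. We use the Euler characteristic, which for each term depends only on emptiness. It too can vanish on a non-empty set, so we apply it to an explicit family of slices. If $\Omega(\Pi)$ is non-empty, one of these slices meets it in a finite non-empty set.

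Scale the inequalities so that their coefficients are integers of absolute value at most $\Lambda\ge1$. Put $\gamma(s)=(1,s,\dots,s^{D-1})$ and $B=1+D!\,(\Lambda D!)^D$. Let $v_i$ be the $(i-1)$-th derivative of $\gamma$ at $B$, and let $V_i=\mathrm{span}(v_1,\dots,v_i)$, with $V_0=\{0\}$. For $i\in[D]$, define

$$J_{i,\sigma}=\{t\in\mathbb R:A_\sigma\cap(V_{i-1}+tv_i)\ne\emptyset\},\qquad g_i=\sum_{\sigma\subseteq[m]}(-1)^{|\sigma|}\mathbf 1_{J_{i,\sigma}} .$$

Each $J_{i,\sigma}$ is an open interval that can be found by linear programming.

**Lemma 4.2.** *$\Pi$ is satisfiable if and only if some $g_i$ is not identically zero.*

Let $\kappa(\Pi)\le2^m$ be the number of sets $\sigma$ with $A_\sigma\ne\emptyset$, that is, the number of sets of constraints that can be violated together.

**Theorem 4.3.** *Satisfiability of $\Pi$ can be decided deterministically in time $\kappa(\Pi)\,\mathrm{poly}(L)$. If $\Pi$ is satisfiable, $\mathrm{DRL}(\tilde x)$ can be computed exactly within the same bound. The degree of the polynomial is an absolute constant.*

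The proofs are in Appendices E and F. In particular, DRL is computable in polynomial time whenever $m=O(\log L)$. Example 3 lies in this regime, and compiling it requires $2^{\Omega(n)}$ constraints.

### 4.3 Lexicographic vs. Euclidean Repair

DRL is optimal with respect to a variable ordering, and one might prefer the Euclidean nearest point. The next result shows that Theorem 4.3 does not extend to that choice unless FPT = W[1].

**Theorem 4.4.**

1. *Under ETH, $\mathrm{DRL}(\tilde x)$ cannot be computed in time $2^{o(m)}\,\mathrm{poly}(L)$.*
2. *Given a satisfiable $\Pi$, a sample $\tilde x$ and an integer $q$, deciding whether some $x\in\Omega(\Pi)$ has $\|x-\tilde x\|_2^2\le q$ is W[1]-hard with parameter $m$.*

The proof is in Appendix G.

## 5 Related Work

The results draw on the literature on variable elimination and on the combinatorics of convex sets. We discuss each in turn.

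**Variable Elimination and Satisfiability.** Stoian & Giunchiglia (2025) prove their compilation correct and note that it can produce a non-polynomial number of constraints. Classical bounds for linear quantifier elimination are stated in terms of formula length and the number of variables (Weispfenning, 1988). Recent work studies redundancy removal for conjunctions (Khanna, 2026) and treewidth (Wu et al., 2026). Hildebrand & Göß (2024) study integer feasibility outside a union of convex sets. We know of no earlier bound on $C(m,k)$ other than the tower, and of no earlier fixed-parameter algorithm in $m$.

Deciding Boolean satisfiability by inclusion–exclusion over jointly falsifiable clauses is due to Iwama (1989), and Theorem 4.3 is a real counterpart. Sweeping a hyperplane to compute Euler characteristics goes back to Hadwiger and was made algorithmic by Bieri & Nef (1985). Naiman & Wynn (1992) connect Euler characteristics with inclusion–exclusion. Lemma 4.2 adds a choice of slices that turns these tools into an emptiness test with only polynomial dependence on the dimension.

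**Unions of Convex Sets.** Kovalev (1988) bounds the number of components of the complement of $m$ convex sets. Lawrence & Morris (2009) and Keller & Perles (2026) study its isolated points. Theorem 3.1 adapts the homological coverage criterion of de Silva & Ghrist (2006). It becomes an elimination rule because the faces at infinity are governed by a condition independent of $x$, and because containing a given complex is a convex condition on $x$.

The closest counting result is that of Bukh & Jeffs (2022), who show that $m$ convex sets in $\mathbb R^k$ have $2^{\Theta(m^k\log m)}$ possible nerves. We use their upper bound argument, and we borrow their idea of placing independent configurations on different faces of a polytope. Their lower bound does not imply ours. A fooling set requires configurations that cover the whole fibre and whose pairwise averages do not.

## 6 Conclusions

The number of constraints alone controls the cost of disjunctive refinement. The compiled layer needs doubly exponentially many constraints per variable in the worst case, and never more. The map it represents can be evaluated in time singly exponential in $m$, whereas Euclidean repair is unlikely to be fixed-parameter tractable at all.

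These are worst-case results, and we report no experiments. When the compiled layer is small, it should remain much faster than solving linear programs for each sample. We leave open the constant in $\log\log C(m)=\Theta(m)$, and whether the base 2 in the running time can be lowered.

## A Proof of Lemma 2.1

Write the $n$ affine functions of $\Pi$ as the rows of $Wy+b(x)$. The resolvents correspond to the extreme rays of the pointed cone $\{\lambda\ge0:\lambda^{\top}W=0\}$. Each ray is determined by its support, which has at most $k+1$ elements. This gives the count.

By Carver's transposition theorem (Schrijver, 1986, §7.8), the system $W_\sigma y+b_\sigma(x)<0$ has no solution exactly when some non-zero $\lambda\ge0$ satisfies $\lambda^{\top}W_\sigma=0$ and $\lambda^{\top}b_\sigma(x)\ge0$. Such a $\lambda$ is a sum of non-zero vectors on extreme rays, and one of these also satisfies the last inequality. Hence $A_\sigma(x)=\emptyset$ exactly when $x$ satisfies $\mathrm{FM}(\sigma)$. ∎

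## B Proof of Theorem 3.1

We use the functorial nerve theorem (see Bauer et al., 2023) in the following form. The nerve of a finite family of open convex sets has the same homology as its union, and these isomorphisms commute with the maps induced by including a subfamily. Throughout, homology is reduced and has coefficients in $\mathbb F_2$.

Fix $x$. For $R>0$, let $H_i=\{y:\ell_i(y)>R\}$, and index this set by $\infty_i$.

*Step 1: for all large $R$, the sets $A_j(x)$ and $H_i$ together have nerve $\widehat{N(x)}$.*

Suppose that $y\in A_\sigma(x)$ and $d$ satisfies (1). For every $R$ and all large $s$, the point $y+sd$ lies in $A_\sigma(x)$ and in each $H_i$ with $\infty_i\in\tau$.

Conversely, suppose these sets intersect for arbitrarily large $R$. Then $\sigma\in N(x)$, and the linear program

$$\max\{r:\ W_\sigma y+b_\sigma(x)\le0,\ \ \ell_i(y)\ge r\text{ for all }\infty_i\in\tau\}$$

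is unbounded. It therefore has a recession direction $(d,1)$, and this $d$ satisfies (1). There are finitely many pairs $(\sigma,\tau)$, so Step 1 follows.

*Step 2: the homological criterion.*

Let $E=\bigcup_iH_i$ and $U=E\cup\bigcup_jA_j(x)$. The complement of $E$ is a simplex, and any given point lies in its interior once $R$ is large.

Any $k$ of the forms $\ell_i$ are linearly independent, and all $k+1$ sum to zero. So the nerve of the $H_i$ is the boundary of a $k$-simplex, and $\zeta$ generates its homology in degree $k-1$. By the nerve theorem and Step 1, for all large $R$,

$$N(x)\text{ is refuting}\iff\widetilde H_{k-1}(E)\to\widetilde H_{k-1}(U)\text{ is the zero map.}$$

If $x$ is blocked, then $U=\mathbb R^k$ and the map is zero.

Otherwise, choose $y$ with $(x,y)\in\Omega(\Pi)$, and take $R$ so large that $y$ is interior to the simplex. Then $E\subseteq U\subseteq\mathbb R^k\setminus\{y\}$. The inclusion $E\subseteq\mathbb R^k\setminus\{y\}$ is a homotopy equivalence, so the map is injective on $\widetilde H_{k-1}(E)\cong\mathbb F_2$ and is not zero. ∎

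## C Proofs of Lemma 3.2 and Theorem 3.3

**Lemma 3.2.** The first bound counts all families of subsets of $[m]$.

For the second, we follow Bukh & Jeffs (2022). For $\tau\subseteq[m]$ with $1\le|\tau|\le k$, let $(l_\tau,r_\tau)$ be the projection of $A_\tau(x)$ to the coordinate $y_1$. Infinite endpoints are allowed, and an empty interval is recorded as $(0,0)$. For non-empty $\sigma$ we claim that

$$\sigma\in N(x)\iff\max_{\tau\subseteq\sigma}l_\tau<\min_{\tau\subseteq\sigma}r_\tau , \tag{4}$$

where $\tau$ ranges over sets of size $1$ to $k$.

The forward direction is immediate. For the converse, choose $t$ strictly between the two sides. Within the $(k-1)$-dimensional space $y_1=t$, any $k$ or fewer of the convex sets $A_j(x)$, $j\in\sigma$, intersect. By Helly's theorem, they all do.

So $N(x)$ is determined by the ranks of the $2M$ endpoints, where equal endpoints get equal ranks. There are at most $(2M)^{2M}$ assignments of ranks.

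For the third bound, Lemma 2.1 shows that $N(x)$ is determined by which of the $H\le n^{k+1}$ resolvents hold. Each is a homogeneous linear inequality in the vector $b(x)\in\mathbb R^n$. Homogeneous halfspaces in $\mathbb R^n$ have VC-dimension $n$. By the Sauer–Shelah lemma, at most $(H+1)^n\le(n+1)^{(k+1)n}$ patterns occur. ∎

**Theorem 3.3.** Let $\mathcal N$ be any family of complexes on $[m]$ containing all the nerves $N(x)$. We claim that $\{\Psi_N:N\in\mathcal N\text{ refuting}\}$ is equivalent to $\exists y\,\Pi$.

If $x$ violates such a $\Psi_N$, then $N\subseteq N(x)$. Hence $N(x)$ is refuting, and $x$ is blocked by Theorem 3.1. If $x$ is blocked, then $N(x)$ is refuting and $x$ violates $\Psi_{N(x)}$. This proves the claim.

Taking $\mathcal N$ to be the set of nerves gives the bound (2). The bound on the width comes from Lemma 2.1.

For the algorithm, take $\mathcal N$ to be the complexes defined by (4) from all $(2M)^{2M}$ assignments of ranks. For each, build $\widehat N$ by testing (1), solve the linear system over $\mathbb F_2$, and output $\Psi_N$ if it has a solution. For fixed $k$, this costs $2^{O(m)}\,\mathrm{poly}(L)$ per complex. ∎

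## D Proof of Theorem 4.1

**Upper bounds.** These follow from Theorem 3.3. For part 2, use the first term of (2). For part 1 with $w\ge m^{k-1}$, use the second term and $M=O(m^k)$. For $w<m^{k-1}$, use the third term and $n\le mw\le m^k$.

**Lower bounds.** Example 3 gives part 2. For part 1, we run many copies of Example 1 on different segments, using the same constraints for all copies.

Call a finite union $Y$ of pairwise disjoint, non-degenerate closed segments $I_a$ *exposed* if, for each $a$, some affine function $h_a$ vanishes on $I_a$ and is positive on $Y\setminus I_a$.

**Lemma D.1 (merging).** *Let $Y$ be exposed, and let $Z$ be a compact set of values of further variables. Given a constraint $\Theta_a$ for each $a$, there is one constraint that is equivalent to $\Theta_a$ on $I_a\times Z$ for every $a$. Its width is the sum of their widths.*

*Proof.* Take

$$\bigvee_a\ \bigvee_{(\varphi\ge0)\in\Theta_a}(\varphi-Kh_a\ge0).$$

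Each $\varphi$ is bounded on $Y\times Z$, and $h_a$ is bounded away from zero on the compact set $Y\setminus I_a$. For large $K$, the disjuncts with index $a$ are therefore false on $(Y\setminus I_a)\times Z$. On $I_a\times Z$ they agree with those of $\Theta_a$. ∎

**Lemma D.2.** *For $k,t\ge1$, there are $2+(k-1)(2t+2)$ constraints in $k$ variables, each of width at most $t^{k-1}$, whose solution set is an exposed union of $t^{k-1}$ segments.*

*Proof.* For $k=1$, take $0\le y_1\le1$. Now suppose $Y=\bigcup_aI_a$ has been defined in $k$ variables, and add a variable $z$. Choose affine functions $s_a$ mapping $I_a$ onto $[0,2t-1]$. For $0\le j\le2t-2$, let

$$e_j(s)=(2j+1)s-j(j+1),$$

the chord of $s^2$ over $[j,j+1]$. We have $e_{j+1}(s)-e_j(s)=2(s-j-1)$. Hence, for $s\in[0,2t-1]$, the equality $e_j(s)=\max_ie_i(s)$ holds exactly when $s\in[j,j+1]$.

Add the two bounds $0\le z\le4t^2$. Using Lemma D.1 with $Z=[0,4t^2]$, also add:

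- for each $j$, one constraint that says $z\ge e_j(s_a)$ over every $I_a$;
- one constraint that says $\bigvee_{j\text{ even}}\big(z\le e_j(s_a)\big)$ over every $I_a$.

These are $2t+2$ new constraints, each of width at most $t^k$. The solutions over $I_a$ form the $t$ disjoint segments

$$I_{a,j}=\{(y,z):y\in I_a,\ j\le s_a(y)\le j+1,\ z=e_j(s_a(y))\},\qquad j\text{ even}.$$

The affine function $z-e_j(s_a)+Kh_a$ vanishes on $I_{a,j}$ and is positive on the other segments over $I_a$. For large $K$, it is also positive on the segments over every other $I_{a'}$. So the new union is exposed. ∎

*The fooling set.* Take the $T=t^{k-1}$ segments of Lemma D.2, and affine functions $r_a$ mapping $I_a$ onto $[\frac12,p+\frac12]$. Introduce variables $x_{a,i}$ for $i\in[p]$, and let $Z=[1,p]^{Tp}$. For each $i$, use Lemma D.1 to merge the constraints

$$\big(r_a(y)\le x_{a,i}-\tfrac34\big)\vee\big(r_a(y)\ge x_{a,i}+\tfrac34\big)$$

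into one constraint of width $2T$. A point $x\in Z$ is then blocked exactly when, for every $a$, the intervals $(x_{a,i}-\frac34,\,x_{a,i}+\frac34)$ cover $[\frac12,p+\frac12]$.

Consider the $(p!)^T$ points in which every block $x_a=(x_{a,i})_{i}$ is a permutation of $1,\dots,p$. All are blocked. Take two of them with $x_a\ne x'_a$, and let $c=(x_a+x'_a)/2$.

Each $c_i$ lies in $\frac12\mathbb Z$. Its open interval therefore contains exactly two of the $2p$ points $\frac34,\frac54,\dots,p+\frac14$, namely $c_i\pm\frac14$. If the intervals cover, these $p$ pairs of consecutive points partition the $2p$ points. There is only one such partition, and it makes $c$ a permutation of $1,\dots,p$. This is impossible, since $\|c\|_2<\|x_a\|_2=\|x'_a\|_2$.

So we have a fooling set of size $(p!)^T$. The case $k=1$ proves the claim in Example 1.

*Parameters.* Take $p=\lfloor m/2\rfloor$. Take $t=1$ if $k=1$, and otherwise

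$$t=\min\left\{\lfloor(w/2)^{1/(k-1)}\rfloor,\ \lfloor m/(8k)\rfloor\right\}\ge1 .$$

There are at most $4kt+p\le m$ constraints, each of width at most $2T\le w$. For fixed $k$, we have $T=\Omega(\min\{w,m^{k-1}\})$ and $\log p!=\Omega(m\log m)$. This proves part 1.

**Four remaining variables.** We use the classical fact that the moment curve in $\mathbb R^4$ is neighbourly. Let $x^1,\dots,x^S$ be a fooling set with $S\ge2$, and put $u^s=(s,s^2,s^3,s^4)$.

Consider one inequality $c\cdot y+b(x)\ge0$. For $s<s'$, let $\lambda_{ss'}$ be the affine function on $\mathbb R$ with values $b(x^s)$ at $s$ and $b(x^{s'})$ at $s'$. A polynomial of degree at most four in $r$ is an affine function of $u^r$. So there is an affine function $f_{ss'}$ on $\mathbb R^4$ with

$$f_{ss'}(u^r)=\lambda_{ss'}(r)-K(r-s)^2(r-s')^2 .$$

For large $K$, we have $f_{ss'}(u^r)\le b(x^r)$ for all $r\in[S]$, with equality at $r=s$ and $r=s'$. Consequently, $\beta=\max_{s<s'}f_{ss'}$ satisfies

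$$\beta(u^s)=b(x^s),\qquad\beta\!\left(\tfrac{u^s+u^{s'}}2\right)=b\!\left(\tfrac{x^s+x^{s'}}2\right).$$

Replace the inequality by $\bigvee_{s<s'}\big(c\cdot y+f_{ss'}(u)\ge0\big)$, which says $c\cdot y+\beta(u)\ge0$. Doing so for every inequality preserves the number of constraints. It also preserves the fibres over the chosen points and their midpoints. Hence $u^1,\dots,u^S$ is a fooling set in $\mathbb R^4$. ∎

## E Proof of Lemma 4.2

We use the Euler characteristic $\chi$ of semilinear sets (van den Dries, 1998, Ch. 4). It is additive over finite disjoint unions, and equals $(-1)^d$ on every non-empty relatively open convex polyhedron of dimension $d$. By additivity, it respects linear identities between indicator functions.

Write $\Omega=\Omega(\Pi)$ and $F_{i,t}=V_{i-1}+tv_i$. The vectors $v_1,\dots,v_D$ form a triangular matrix with non-zero diagonal, so $\dim V_i=i$. Each $A_\sigma\cap F_{i,t}$ is convex and open in $F_{i,t}$. Restricting (3) to $F_{i,t}$ therefore gives

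$$\chi(\Omega\cap F_{i,t})=(-1)^{i-1}g_i(t). \tag{5}$$

If $\Omega$ is empty, every $g_i$ vanishes. For the converse we need the following fact.

*Claim. Let $E$ be the common kernel of the linear parts of some inequalities of $\Pi$. If $E\cap V_i\subseteq V_{i-1}$, then $E\cap V_i=\{0\}$.*

Choose linearly independent coefficient vectors $c_1,\dots,c_r$ of these inequalities with common kernel $E$. The polynomials $c_l\cdot\gamma(s)$ are linearly independent, so their Wronskian

$$\det\big(c_l\cdot\gamma^{(j-1)}(s)\big)_{l,j\le r}$$

is a non-zero integer polynomial. In each entry, the absolute values of the coefficients sum to at most $\Lambda D!$. The coefficients of the Wronskian thus have absolute value at most $D!(\Lambda D!)^D<B$. A non-zero integer root must divide the lowest non-zero coefficient, so $B$ is not a root.

It follows that $E\cap V_r=\{0\}$, which also holds trivially when $r=0$. Hence $E\oplus V_r=\mathbb R^D$, and $\dim(E\cap V_i)=\max\{0,i-r\}$ for every $i$. This dimension is the same for $i-1$ and $i$ only when it is zero, which proves the claim.

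Now assume $\Omega\ne\emptyset$. If $0\in\Omega$, then $g_1(0)=1$ by (5). Otherwise, let $i\ge1$ be least with $\Omega\cap V_i\ne\emptyset$.

For each piece $P$ meeting $V_i$, the values $t$ with $P\cap F_{i,t}\ne\emptyset$ form a closed interval. This interval omits $0$, because $F_{i,0}=V_{i-1}$. Let $t^*$ have the least absolute value in the union of these finitely many intervals.

Suppose $G=P\cap F_{i,t^*}$ is non-empty. Then $t^*$ is an endpoint of the interval of $P$, so $G$ is a face of $P\cap V_i$. The affine hull of this face has direction space $E\cap V_i$, where $E$ is the common kernel of the linear parts of the inequalities of $P$ that are tight on $G$. Since $G\subseteq F_{i,t^*}$, that space lies in $V_{i-1}$. By the claim, $G$ is a single point.

Thus $\Omega\cap F_{i,t^*}$ is finite and non-empty. Its Euler characteristic is its cardinality, so $g_i(t^*)\ne0$ by (5). ∎

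## F Proof of Theorem 4.3

We use three standard facts (Schrijver, 1986). Linear programming takes polynomial time. Vertices of rational polyhedra have polynomial bit length. A rational with denominator at most $Q$ can be recovered in polynomial time from an approximation with error less than $1/(2Q^2)$.

*Satisfiability.* One linear program, maximising a common slack, decides whether $A_\sigma\ne\emptyset$. The family of such $\sigma$ is closed under subsets, so it can be listed with at most $m\,\kappa(\Pi)$ tests. No other $\sigma$ contributes to any $g_i$.

The number $B$ and the vectors $v_i$ have polynomial bit length. For each $i$ and each listed $\sigma$, one linear program tests whether $A_\sigma\cap V_i$ is empty. If it is not, its closure is given by the corresponding weak inequalities, and two more linear programs find the endpoints of $J_{i,\sigma}$.

Sorting the endpoints and sweeping through them gives the value of $g_i$ at every endpoint and on every complementary interval. Lemma 4.2 then decides satisfiability. Since $\log_2\kappa(\Pi)\le m$, the total time is $\kappa(\Pi)\,\mathrm{poly}(L)$.

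*Bit length of the output.* Let $z=\mathrm{DRL}(\tilde x)$, and let $P$ be a piece containing $z$. Choose signs $\varepsilon_i\in\{\pm1\}$ with $\varepsilon_i(z_i-\tilde x_i)\ge0$, and put

$$P'=\{x\in P:\varepsilon_i(x_i-\tilde x_i)\ge0\text{ for all }i\}.$$

If $x\in P'$ agrees with $z$ before coordinate $i$, the definition of DRL gives $\varepsilon_ix_i\ge\varepsilon_iz_i$. So $z$ minimises $(\varepsilon_1x_1,\dots,\varepsilon_Dx_D)$ lexicographically on $P'$, and is a vertex of $P'$. Hence one computable integer $Q=2^{\mathrm{poly}(L)}$ bounds the numerators and denominators of all the numbers $\delta_i=|z_i-\tilde x_i|$.

*Evaluation.* Suppose $z_1,\dots,z_{i-1}$ are known. Substitute them into $\Pi$, and add the two constraints $\tilde x_i-\delta\le x_i\le\tilde x_i+\delta$. The result is satisfiable exactly when $\delta\ge\delta_i$. Binary search on $[0,Q]$ and rational recovery find $\delta_i$ with polynomially many satisfiability tests.

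One more test, with the two added constraints replaced by $x_i=\tilde x_i+\delta_i$, decides whether $z_i=\tilde x_i+\delta_i$. If that test fails, $z_i=\tilde x_i-\delta_i$.

Every instance tested has polynomial length. Substitution cannot increase $\kappa$, and two added constraints multiply it by at most four. The stated bound follows. ∎

## G Proof of Theorem 4.4

**Part 1.** Under ETH, satisfiability of 3-CNFs with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). Given such a formula, replace each positive literal by $x_i\ge1$ and each negative literal by $x_i\le-1$. Add the disjunct $x_0\ge1$ to every clause, and put $x_0$ first in the ordering.

The resulting $m$ constraints are satisfiable and have length polynomial in $m$. The first coordinate of $\mathrm{DRL}(0)$ is zero exactly when the 3-CNF is satisfiable.

**Part 2.** We reduce from Clique, which is W[1]-hard in the clique size $r$ (Downey & Fellows, 1995). Let the vertices of the graph be distinct positive integers. Introduce one variable $z$ and $q=r+\binom r2$ blocks of variables:

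- for each $i\in[r]$, a block $(x_{i,v})$ indexed by the vertices $v$;
- for each $i<j$, a block $(x_{ij,uv})$ indexed by the ordered pairs $(u,v)$ of adjacent vertices.

For each block, one constraint says that $z\ge q+1$ or some variable of the block is at least $1$. For each $i<j$, four inequalities express

$$\sum_{(u,v)}u\,x_{ij,uv}=\sum_vv\,x_{i,v},\qquad\sum_{(u,v)}v\,x_{ij,uv}=\sum_vv\,x_{j,v}.$$

There are $m=r+5\binom r2$ constraints. They are satisfied by $z=q+1$ with all other variables zero.

Take $\tilde x=0$. A solution of squared norm at most $q$ has $z<q+1$, so each of the $q$ blocks has an entry that is at least $1$. Therefore $z=0$ and every block is a standard basis vector. The equations then say that the $r$ vertices selected by the vertex blocks are pairwise adjacent. Conversely, any clique of size $r$ gives a solution of squared norm $q$. ∎
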